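# The Sparsity Guaranteed by Restricted Isometry Bounds of All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that upper and lower restricted isometry bounds are given for every order up to $K$. We determine, up to absolute constant factors, the largest sparsity at which these bounds guarantee recovery by $l_1$-minimization. The answer contains a sum over many orders. For suitable bounds it exceeds what any fixed number of orders can guarantee by a factor of order $\log^2K$. When the upper bound is the same at all orders and $K$ is at least twice the sparsity, we give a criterion that is necessary and sufficient up to one nonzero entry.

**Key Words and Phrases:** Compressed sensing, Restricted isometry property, Null space property, Sparse eigenvalues.

## 1 Introduction

Let $A$ be a real matrix with $n$ columns and let $y=Ax+z$ with $\|z\|_2\le\varepsilon$. The signal $x$ is estimated by a solution $x^\star$ of

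$$\min_{\tilde x\in\mathbf R^n}\|\tilde x\|_1\quad\text{subject to}\quad\|y-A\tilde x\|_2\le\varepsilon. \tag{1}$$

Write $\sigma_s(x)$ for the $l_1$-distance from $x$ to the $s$-sparse vectors. We say that $A$ *recovers $s$-sparse vectors* if, for $\varepsilon=0$, each of them is the unique solution of (1). By [8, Theorem 4.5], this is equivalent to the null space property

$$\|h\|_1<2\sigma_s(h)\quad\text{for all nonzero }h\in\ker A. \tag{2}$$

**Definition 1.1.** Let $K\ge2$. A *profile* is a list of numbers

$$0\le L_K\le\dots\le L_1\le U_1\le\dots\le U_K$$

with $0<L_1<U_2$ and $L_2<U_1$. A matrix $A$ with $n\ge K$ columns *obeys* the profile if

$$L_k\|a\|_2^2\le\|Aa\|_2^2\le U_k\|a\|_2^2\quad\text{for all }k\le K\text{ and all }k\text{-sparse }a. \tag{3}$$

We denote by $s^*$ the largest $s\ge0$ such that every matrix obeying the profile recovers $s$-sparse vectors.

The excluded cases $L_1=U_2$ and $L_2=U_1$ force orthogonal columns. Bounds $\delta_k$ on the usual isometry constants give the *symmetric* profile $L_k=1-\delta_k$, $U_k=1+\delta_k$.

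Candès [4] proved recovery under $\delta_{2s}<\sqrt2-1$ by cutting the error vector into blocks of length $s$. Inoue [9] made the block length a free parameter and obtained a family of conditions. We quote the part that concerns exact recovery.

**Theorem 1.1 (Inoue).** A matrix recovers $s$-sparse vectors if, for some $s'$,

$$\max(\delta_{s+s'},\delta_{2s'})<\frac1{1+\sqrt{2s/s'}}\qquad\text{or}\qquad\delta_{s+s'}+\sqrt{s/s'}\,\delta_{s+2s'}<1 .$$

For a single order, the best condition is known.

**Theorem 1.2 (Cai and Zhang [3]).** Let $t\ge4/3$. A matrix with $\delta_{\lceil ts\rceil}<\sqrt{(t-1)/t}$ recovers $s$-sparse vectors. No larger constant has this property for all $s$.

Zhang and Li [14] settled the range $t<4/3$. Conditions that mix two orders appear in [5, 15], and conditions that separate the upper and lower bounds appear in [1, 2, 12, 13]. Each of these uses a fixed number of orders. The family in Theorem 1.1 raises a more basic question: what follows from all orders together? In other words, what is $s^*$?

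We first answer this for every profile, up to absolute constants. Put

$$\kappa_k=\min_{2\le j\le k}\frac{U_j-L_1}{j-1}\qquad(2\le k\le K).$$

Call $2\le k_1<\dots<k_r\le K$ a *chain* if

$$k_{i+1}\ge2k_i\quad\text{and}\quad k_i\,\kappa_{k_{i+1}}\le U_1\qquad(1\le i<r). \tag{4}$$

Define

$$\Lambda=\max_{\text{chains}}\ \sum_{i=1}^r\sqrt{\frac{k_iL_{k_i}}{U_1}},\qquad S=\max\left\{\Lambda^2,\ \max_{2\le k\le K}\frac{(k-1)L_k}{U_1-L_k},\ \frac{L_1}{U_2-L_1}\right\}. \tag{5}$$

Let $L_*$ be the smallest positive number among $L_1,\dots,L_K$.

**Theorem 1.3.** For every profile, $1+s^*$ and $1+S$ agree up to absolute constant factors. More precisely, the following hold.

**Noiseless and noisy recovery.** If $A$ obeys the profile and $1\le s\le10^{-4}S$, then every solution of (1) satisfies

$$\|x^\star-x\|_1\le4\sigma_s(x)+8\sqrt{\frac s{L_*}}\,\varepsilon,\qquad\|x^\star-x\|_2\le\frac{92}{\sqrt S}\,\sigma_s(x)+\frac4{\sqrt{L_*}}\,\varepsilon. \tag{6}$$

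**Sharpness.** For every integer $s\ge10^8(1+S)$, some matrix $A$ obeying the profile has a nonzero kernel vector $h$ with

$$\sigma_s(h)\le136\sqrt{S/s}\;\|h\|_1. \tag{7}$$

This matrix does not recover $s$-sparse vectors. Moreover, any map $D$ with $\|D(Ax)-x\|_1\le C_0\sigma_s(x)$ for all $x$ must have $C_0\ge\sqrt{s/S}/136$.

For a symmetric profile with $\delta_2>0$ and $\delta_K<1$, the theorem becomes

$$1+s^*\ \asymp\ 1+\max_{2\le k\le K}\frac{k(1-\delta_k)}{\delta_k}+\left(\sum_{k=2}^K\sqrt{\frac{1-\delta_k}{k}}\right)^2, \tag{8}$$

where $\asymp$ means equality up to absolute constant factors. Section 3 derives (8) and shows that no fixed number of orders can replace the sum.

Our second theorem removes the constant factors when only one upper bound is given. The lower bounds remain arbitrary.

**Theorem 1.4.** Suppose that $U_1=\dots=U_K=U$, and put $\lambda_k=L_k/U$. Call $f:[0,\infty)\to[0,\infty)$ *admissible* if it is nonincreasing, has bounded support and positive integral, and satisfies

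$$\int_k^\infty f^2\ \ge\ \lambda_k\int_0^\infty f^2\qquad(k=1,\dots,K).$$

For an integer $s\ge1$ and $0<\rho\le1$, consider the condition

$$\int_0^sf<\rho\int_s^\infty f\quad\text{for every admissible }f. \tag{9}$$

**Noiseless recovery.** If (9) holds and $K\ge s(1+1/\rho)$, then every $A$ obeying the profile satisfies $\|h\|_1<(1+\rho)\sigma_s(h)$ for all nonzero $h\in\ker A$. Hence $A$ recovers $s$-sparse vectors. If also $\rho<1$ and $\varepsilon=0$, then

$$\|x^\star-x\|_1\le\frac{2(1+\rho)}{1-\rho}\,\sigma_s(x).$$

**Sharpness.** If (9) fails, then some $A$ obeying the profile has a nonzero kernel vector with $\|h\|_1\ge(1+\rho)\sigma_{s+1}(h)$. For $\rho=1$, this matrix does not recover $(s+1)$-sparse vectors.

Theorem 1.4 contains the condition of Theorem 1.2 for $t\ge2$. For convex sequences $\lambda_k$ ending at zero, Section 3 turns it into one explicit inequality.

We describe the ideas and their sources. The last term in (5) is the classical coherence bound. The middle term comes from Maurey's sampling method, as used by Oliveira [13] and by Lecué and Mendelson [12]. The new term is $\Lambda$. To obtain it, we let Inoue's block length change along the vector, with one length for each order of a chain. The resulting estimates draw on nearly disjoint parts of the $l_1$-norm, so they can be added. The matching example has one block of columns for each range of orders.

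The proof of Theorem 1.4 uses the sparse convex decomposition of Cai and Zhang [3]. From it we construct a single step function that satisfies the constraints of all orders at once. The extremal matrices for that theorem are projections with a one-dimensional kernel, as in Davies and Gribonval [7].

## 2 Proofs

For an index set $T$, the vector $h_T$ agrees with $h$ on $T$ and vanishes elsewhere. We write $[k]=\{1,\dots,k\}$. The first lemma is a version of an averaging argument of Koiran and Zouzias [11].

**Lemma 2.1.** If $A$ obeys the profile and $2\le k\le K$, then $\|Aa\|_2^2\le(L_1+(k-1)\kappa_k)\|a\|_2^2$ for every $k$-sparse $a$.

*Proof.* Let $\|a\|_2=1$, let $T$ be a $k$-set containing its support, and put $b=\sum_ia_i^2\|Ae_i\|_2^2\ge L_1$. Fix $2\le j\le k$. Averaging $\|Aa_J\|_2^2\le U_j\|a_J\|_2^2$ over all $j$-subsets $J$ of $T$ gives

$$b+\frac{j-1}{k-1}\bigl(\|Aa\|_2^2-b\bigr)\le U_j .$$

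Thus $\|Aa\|_2^2\le b+\frac{k-1}{j-1}(U_j-b)$. The right side is nonincreasing in $b$, so we may replace $b$ by $L_1$. Now minimize over $j$. ∎

The next inequality is a noisy form of the width property of Kashin and Temlyakov [10].

**Lemma 2.2.** If $A$ obeys the profile, then every $h\in\mathbf R^n$ satisfies

$$\|h\|_2\le\frac{23}{\sqrt S}\,\|h\|_1+\frac1{\sqrt{L_*}}\,\|Ah\|_2. \tag{10}$$

*Proof.* By scaling we assume $U_1=1$. We use the following sampling procedure. Given $w\ne0$, let $Z$ equal $\|w\|_1\operatorname{sgn}(w_l)e_l$ with probability $|w_l|/\|w\|_1$. Let $W$ be the average of $q$ independent copies of $Z$. For $w=0$, put $W=0$. Then $W$ is $q$-sparse, $\mathbb EW=w$, and

$$\mathbb E\|W-w\|_2^2=\frac{\|w\|_1^2-\|w\|_2^2}q,\qquad\mathbb E\|A(W-w)\|_2^2\le\frac{\|w\|_1^2-\|Aw\|_2^2}q. \tag{11}$$

We treat the three terms of $S$ separately.

*The last term.* Applying (3) to $e_i\pm e_j$ gives $|\langle Ae_i,Ae_j\rangle|\le U_2-L_1$ for $i\ne j$. Hence

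$$L_1\|h\|_2^2\le\|Ah\|_2^2+(U_2-L_1)\|h\|_1^2 .$$

*The middle term.* Take $w=h$ and $q=k$. Then (11) and $L_k\mathbb E\|W\|_2^2\le\mathbb E\|AW\|_2^2$ give

$$L_k\|h\|_2^2\le\|Ah\|_2^2+\frac{1-L_k}{k-1}\|h\|_1^2 .$$

If $S$ equals either of these terms, (10) follows by taking square roots.

*The first term.* Suppose $S=\Lambda^2$. Choose a maximizing chain, and discard any final orders with $L_{k_i}=0$. Arrange the coordinates so that $|h_1|\ge|h_2|\ge\cdots$. Put $k_0=0$, $k_{r+1}=n$, and

$$B_j=\{l:k_j<l\le k_{j+1}\},\qquad M_j=\|h_{B_j}\|_1\qquad(0\le j\le r).$$

For $j\ge1$, cut $B_j$ into consecutive blocks of length $k_j$, the last possibly shorter. Every entry of the first block is at most $M_{j-1}/(k_j-k_{j-1})\le2M_{j-1}/k_j$ in absolute value. The $l_2$-norm of each later block is at most $k_j^{-1/2}$ times the $l_1$-norm of the preceding block. Therefore the $l_2$-norms of these blocks sum to at most $R_j/\sqrt{k_j}$, where

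$$R_j=2M_{j-1}+M_j,\qquad\sum_{j=1}^rR_j\le3\|h\|_1 .$$

For $1\le i<j\le r$, condition (4) gives $k_i/k_j\le2^{i-j}$ and $k_i\kappa_{k_j}\le k_i/k_{j-1}\le2^{i-j+1}$. Applying Lemma 2.1 to each block, we obtain

$$\sqrt{k_i}\,\|h_{B_j}\|_2\le2^{(i-j)/2}R_j,\qquad\sqrt{k_i}\,\|Ah_{B_j}\|_2\le\sqrt3\;2^{(i-j)/2}R_j. \tag{12}$$

Fix $1\le i\le r$. Put $g=h_{[k_{i+1}]}$, $p=\lfloor k_i/2\rfloor$ and $q=k_i-p$, and sample $w=g-h_{[p]}$ as above. Since $p\ge k_{i-1}$, we have $\|w\|_1\le M_{i-1}+M_i$. The vector $V=h_{[p]}+W$ is $k_i$-sparse and has mean $g$. By (11),

$$L_{k_i}\|g\|_2^2\le L_{k_i}\mathbb E\|V\|_2^2\le\mathbb E\|AV\|_2^2\le\|Ag\|_2^2+\frac2{k_i}(M_{i-1}+M_i)^2 .$$

Now $h-g=\sum_{j>i}h_{B_j}$ and $L_{k_i}\le1$. Thus (12) yields

$$\sqrt{k_iL_{k_i}}\,\|h\|_2\le\sqrt{k_i}\,\|Ah\|_2+\sqrt2\,(M_{i-1}+M_i)+(1+\sqrt3)\sum_{j>i}2^{(i-j)/2}R_j .$$

Sum over $i$, using $\sum_{i<j}2^{(i-j)/2}\le1+\sqrt2$ and $\sum_i\sqrt{k_i}\le\Lambda/\sqrt{L_*}$. The result is

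$$\Lambda\|h\|_2\le\frac\Lambda{\sqrt{L_*}}\|Ah\|_2+\Bigl(2\sqrt2+3(1+\sqrt3)(1+\sqrt2)\Bigr)\|h\|_1 .$$

The last coefficient is less than $23$. ∎

**Proof of Theorem 1.3: recovery.** Let $h=x^\star-x$, and let $T$ index the $s$ largest entries of $x$ in absolute value. Feasibility gives $\|Ah\|_2\le2\varepsilon$. From $\|x^\star\|_1\le\|x\|_1$ we get

$$\|h_{T^c}\|_1\le\|h_T\|_1+2\sigma_s(x). \tag{13}$$

Since $23\sqrt{s/S}\le1/4$, inequalities (10) and (13) give

$$\|h\|_1\le2\sqrt s\,\|h\|_2+2\sigma_s(x)\le\tfrac12\|h\|_1+4\sqrt{s/L_*}\,\varepsilon+2\sigma_s(x).$$

This proves the first estimate in (6). Substituting it into (10) proves the second.

**Proof of Theorem 1.3: sharpness.** Again let $U_1=1$, and fix $s\ge10^8(1+S)$. The definition of $S$ implies, for $2\le k\le K$,

$$L_k\le\frac S{k-1+S},\qquad U_k-L_1\ge\frac{U_k}{1+S}. \tag{14}$$

*Step 1. Dividing the orders into ranges.* Put $n_0=\lceil s/100\rceil$. As long as $n_j\le K$, let $n_{j+1}$ be the least $k\le K$ such that $k\ge2n_j$ and $n_j\kappa_k\le1$. If there is no such $k$, put $n_{j+1}=K+1$. For each $j$ with $n_j\le K$, define

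$$m_j=n_{j+1}-1,\qquad a_j=\max_{n_j\le k\le m_j}\sqrt{kL_k}.$$

If $n_0>K$, there are no ranges and all sums over $j$ below are empty.

If $k$ lies in range $j$ and $k'$ lies in range $j+2$, then $k'\ge2k$ and $k\kappa_{k'}\le n_{j+1}\kappa_{n_{j+2}}\le1$. So the maximizing orders of the even ranges form a chain, and so do those of the odd ranges. Hence

$$\sum_ja_j\le2\Lambda\le2\sqrt S. \tag{15}$$

Put $\gamma_j=0$ if $m_j<2n_j$, and $\gamma_j=1/(16n_j)$ otherwise. In the second case the choice of $n_{j+1}$ gives $n_j\kappa_{m_j}>1$. In both cases,

$$\gamma_j\le\kappa_{m_j}/16,\qquad\gamma_j\le7/s. \tag{16}$$

*Step 2. The matrix.* Take as coordinates a set $B$ of size $s$ and disjoint sets $B_j$ of size $2m_j$. There are at least $K$ coordinates. Put $M_j=34\sqrt s\,a_j$. Let $g$ equal $1$ on $B$ and $M_j/(2m_j)$ on $B_j$. By (15),

$$\sum_jM_j\le68\sqrt{sS}\le s/100\le n_0. \tag{17}$$

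In particular, the entries of $g$ outside $B$ are at most $1/2$, and $\|g\|_2^2\le2s$.

Let $d=(1+L_1)/2\in[1/2,1]$. Define the quadratic forms

$$H(x)=d\|x\|_2^2+\sum_j\gamma_j\Bigl(\sum_{l\in B_j}x_l\Bigr)^2,\qquad G(x)=\min_{c\in\mathbf R}H(x-cg).$$

We use the same letters for their matrices. Then $G$ is positive semidefinite, $Gg=0$, and

$$G(x)=H(x)-\langle Hg,x\rangle^2/H(g).$$

By (17) we have $\gamma_jM_j\le1/16$, so $\|Hg\|_\infty\le1$. Also $H(g)\ge s/2$. Consequently

$$G(x)\ge(d-2k/s)\|x\|_2^2\quad\text{for all }k\text{-sparse }x. \tag{18}$$

By (16) and (18), $d-2/s\le G_{ll}\le d+7/s$. Let $\Delta$ be diagonal with $\Delta_{ll}=\sqrt{d/G_{ll}}$, and put $A=G^{1/2}\Delta$. Then

$$\|Ax\|_2^2=G(\Delta x),\qquad1-14/s\le\Delta_{ll}^2\le1+5/s. \tag{19}$$

Every column of $A$ has squared norm $d\in[L_1,U_1]$. This verifies (3) for $k=1$.

*Step 3. The upper bounds.* Let $2\le k\le K$ and put $k'=\min(k,m_j)\ge2$. Since $\min(k,2m_j)\le4(k'-1)$, inequality (16) gives

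$$\gamma_j\min(k,2m_j)\le\tfrac14(U_{k'}-L_1)\le\tfrac14(U_k-L_1).$$

Also $d\le L_1+\frac12(U_k-L_1)$. By the Cauchy–Schwarz inequality on each $B_j$ and by (14), every $k$-sparse unit vector satisfies

$$G(x)\le H(x)\le U_k-\tfrac14(U_k-L_1)\le U_k\Bigl(1-\frac1{4(1+S)}\Bigr).$$

Since $5/s\le1/(4(1+S))$, the upper bound in (3) follows from (19).

*Step 4. The lower bounds for $2\le k<n_0$, $k\le K$.* By (18) and (19), $\|Ax\|_2^2\ge d-9k/s$ for every $k$-sparse unit vector. Here $k+S\le s/50$, so (14) gives

$$d-L_k\ge\frac{1-L_k}2\ge\frac{k-1}{2(k-1+S)}\ge\frac k{4(k+S)}\ge\frac{9k}s .$$

Thus $\|Ax\|_2^2\ge L_k$.

*Step 5. The lower bounds for $n_j\le k\le m_j$.* By (19), it suffices to prove $H(x-cg)\ge2L_k$ for every $k$-sparse unit vector $x$ and every real $c$. Note that $L_k\le1/16$ by (14).

If $|c|\,\|g\|_2\le1/2$, then $H(x-cg)\ge d/4\ge2L_k$. We may therefore assume $c^2\ge1/(8s)$.

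Choose a $k$-subset $T$ of $B_j$ that contains $B_j\cap\operatorname{supp}x$. The set $B_j\setminus T$ has at least $m_j$ elements, and on it $x-cg$ equals $-cM_j/(2m_j)$. If $\gamma_j=0$, then $m_j<2k$, and these coordinates alone give

$$H(x-cg)\ge\frac{c^2M_j^2}{16k}.$$

If $\gamma_j>0$, then $\gamma_j\ge1/(16k)$. Let $\xi$ be the sum of the entries of $x-cg$ on $T$. Their sum on $B_j\setminus T$ is $-cM'$ with $M'\ge M_j/2$. Hence

$$H(x-cg)\ge\frac{\xi^2}{2k}+\frac{(\xi-cM')^2}{16k}\ge\frac{c^2M'^2}{18k}\ge\frac{c^2M_j^2}{72k}.$$

Since $M_j^2\ge34^2skL_k$, in both cases $H(x-cg)\ge34^2L_k/576\ge2L_k$. So $A$ obeys the profile.

*Step 6. Failure of recovery.* The vector $h=\Delta^{-1}g$ lies in $\ker A$. By (17) and (19),

$$\sigma_s(h)\le\|h_{B^c}\|_1\le68\sqrt{2sS},\qquad\|h\|_1\ge s/\sqrt2 .$$

This proves (7), and (7) contradicts (2). For the last assertion we argue as in [6]. Applying the assumed bound to $x=0$ gives $D(0)=0$. Applying it to $x=h$ then gives $\|h\|_1\le C_0\sigma_s(h)$, and (7) bounds $C_0$ from below. ∎

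**Proof of Theorem 1.4: recovery.** Scale so that $U=1$. Suppose that $0\ne h\in\ker A$ satisfies $\|h\|_1\ge(1+\rho)\sigma_s(h)$. We construct an admissible function that violates (9).

After permuting columns and changing their signs, we may assume $h_1\ge h_2\ge\dots\ge0$. Put $\alpha=s^{-1}\sum_{l\le s}h_l$. Then $\sum_{l>s}h_l\le s\alpha/\rho$.

*Step 1. Decomposing the tail.* Let $p$ be the least integer in $[s,K-1]$ such that

$$(K-p)h_{p+1}\le\sum_{l>p}h_l .$$

It exists because $K-1$ qualifies. Put

$$w=h-h_{[p]},\qquad M=\|w\|_1,\qquad q=K-p,\qquad\theta=M/q.$$

If $p>s$, minimality gives $\theta<h_p$. If $p=s$, the assumption $K-s\ge s/\rho$ gives $\theta\le\alpha$.

Suppose $M>0$. The entries of $w/\theta$ lie in $[0,1]$ and sum to the integer $q$. The vertices of the polytope defined by these conditions are the indicators of $q$-sets. So there is a random $q$-set $Q$, disjoint from $[p]$, such that $Z=\theta\mathbf 1_Q$ has mean $w$. Put $v=\mathbb E\|A(Z-w)\|_2^2$. Since $0\le v\le\mathbb E\|AZ\|_2^2\le M^2/q$, there is $\mu\in[0,\theta]$ with

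$$v=M^2/q-M\mu. \tag{20}$$

For $a$ supported in $[p]$ and $\beta\in\mathbf R$, the vector $a+\beta Z$ is $K$-sparse. Taking expectations in its upper bound gives $\|A(a+\beta w)\|_2^2+\beta^2v\le\|a\|_2^2+\beta^2M^2/q$. That is,

$$\|A(a+\beta w)\|_2^2\le\|a\|_2^2+\beta^2M\mu. \tag{21}$$

If $M=0$, put $\mu=0$. Then (21) still holds.

*Step 2. One function for all orders.* Let $\phi$ equal $h_l$ on $[l-1,l)$ for $l\le p$, equal $\mu$ on $[p,p+M/\mu)$, and vanish afterwards. The last interval is omitted if $\mu=0$. Otherwise its length is at least $q$. Put

$$E=\int_0^\infty\phi^2=\|h_{[p]}\|_2^2+M\mu,\qquad P_k=\int_0^k\phi^2>0.$$

We claim that

$$\lambda_k\le1-P_k/E\qquad(1\le k\le K). \tag{22}$$

First let $k\le p$. Since $Ah=0$, inequality (21) gives, for every real $c$,

$$\lambda_kP_k\le\|A(h_{[k]}-ch)\|_2^2\le(1-2c)P_k+c^2E .$$

The choice $c=P_k/E$ proves (22). If $\mu=0$, this shows that $\lambda_p=0$, so (22) holds for $k>p$ as well.

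Now let $\mu>0$ and $k=p+j$ with $1\le j\le q$. Choose a uniformly random $j$-subset $Q'$ of $Q$, and put $Z'=(M/j)\mathbf 1_{Q'}$. Then $\mathbb E[Z'\mid Q]=Z$. The vector $Z'-Z$ is $q$-sparse and has squared norm $M^2/j-M^2/q$. By (20),

$$\mathbb E\|A(Z'-w)\|_2^2=v+\mathbb E\|A(Z'-Z)\|_2^2\le M^2/j-M\mu. \tag{23}$$

Put $b=j\mu/M$ and $X=h_{[p]}+bZ'$. This vector is $k$-sparse, and $\|X\|_2^2=\|h_{[p]}\|_2^2+j\mu^2=P_k$. By (21) and (23),

$$\begin{aligned}\lambda_kP_k\le\mathbb E\|AX\|_2^2&=\|A(h_{[p]}+bw-ch)\|_2^2+b^2\,\mathbb E\|A(Z'-w)\|_2^2\\&\le(1-c)^2\|h_{[p]}\|_2^2+(b-c)^2M\mu+b^2(M^2/j-M\mu)\\&=(1-2c)P_k+c^2E .\end{aligned}$$

Again $c=P_k/E$ proves (22).

*Step 3. Flattening the first $s$ entries.* Let $f=\alpha$ on $[0,s)$ and $f=\phi$ on $[s,\infty)$. By the bounds on $\theta$ in Step 1, $f$ is nonincreasing. Put $F=\int_s^\infty\phi^2$. Since $P_s\ge s\alpha^2$, we have $\int f^2=s\alpha^2+F\le E$. Thus (22) gives the admissibility inequality for $k\ge s$. For $k<s$, it follows from (22) and

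$$\frac{P_k}E\ge\frac ks\cdot\frac{P_s}{P_s+F}\ge\frac{k\alpha^2}{s\alpha^2+F}=\frac{\int_0^kf^2}{\int_0^\infty f^2}.$$

So $f$ is admissible. But $\rho\int_s^\infty f\le\rho\sum_{l>s}h_l\le s\alpha=\int_0^sf$, which contradicts (9).

This proves the assertion about kernel vectors, and hence (2). For $\varepsilon=0$ and $h=x^\star-x$, it gives $\|h_T\|_1\le\rho\|h_{T^c}\|_1$. Together with (13), this yields the error bound when $\rho<1$.

**Proof of Theorem 1.4: sharpness.** Let $f$ be admissible, normalized by $\int f^2=1$. Choose $n\ge\max(K,s+1)$ beyond its support, and put $h_l=(\int_{l-1}^lf^2)^{1/2}$ for $l\le n$. This is a nonincreasing unit vector with $\sum_{l>k}h_l^2\ge\lambda_k$. The Cauchy–Schwarz inequality and the monotonicity of $f$ give

$$\sum_{l\le s}h_l\ge\int_0^sf,\qquad\sum_{l\ge s+2}h_l\le\int_s^\infty f. \tag{24}$$

Define

$$A=\sqrt U\,(I-hh^T). \tag{25}$$

For a $k$-sparse unit vector $a$, we have $\|Aa\|_2^2=U(1-\langle a,h\rangle^2)\in[U\lambda_k,U]$. So $A$ obeys the profile, and $Ah=0$. If $f$ violates (9), then (24) gives $\|h\|_1\ge(1+\rho)\sigma_{s+1}(h)$. ∎

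## 3 Discussions

**(1) Symmetric profiles.** We prove (8). Put $\Sigma=\sum_{k=2}^K\sqrt{L_k/k}$. For $k\ge2$,

$$\sqrt{kL_k}\le2\sum_{k/2<l\le k}\sqrt{L_l/l}.$$

These ranges of $l$ are disjoint along a chain, so $\Lambda\le2\Sigma$. Conversely, $\kappa_k\le2/(k-1)$ and $1\le U_1\le2$. Hence the orders $2,4,8,\dots$ split into two chains of ratio $4$, and

$$\Sigma\le\sum_{2\le2^j\le K}\sqrt{2^jL_{2^j}}\le2\sqrt2\,\Lambda .$$

The middle term of (5) is within a factor $4$ of $\max_{k\ge2}k(1-\delta_k)/\delta_k$. The last term exceeds the middle term by at most $1$. Theorem 1.3 now gives (8).

**(2) No fixed number of orders suffices.** Let $a\ge1$, $K\ge2a$ and $\delta_k=k/(k+a)$. By (8),

$$1+s^*\asymp a\log^2(K/a).$$

At order $k$, Theorem 1.2 requires $s<k(1-\delta_k^2)$, and this is less than $2a$ for every $k$.

More generally, any $r$ of these bounds guarantee sparsity at most $Cr^2a$, where $C$ is absolute. To see this, keep $L_1$ and all the upper bounds. For $k\ge2$, replace $L_k$ by $L_{k'}$, where $k'$ is the first retained order with $k'\ge k$, or by $0$ if there is none. Every matrix obeying the new profile satisfies the $r$ retained bounds.

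The members of a chain that share the same $k'$ contribute at most $(2+\sqrt2)\sqrt{k'L_{k'}}\le(2+\sqrt2)\sqrt a$ to $\Lambda$. The other two terms of (5) are at most $1+a$. The claim follows from the sharpness part of Theorem 1.3.

For $a=1$, the gain from using all orders is therefore of order $\log^2K$. For any profile, $\Lambda^2$ is at most $2\log_2^2K$ times the middle term of (5), because a chain has at most $\log_2K$ members.

**(3) The role of the upper bounds.** They determine how many lower bounds can be added. Take $L_k=1/(2k)$ and $U_k=k^\beta$, with $0\le\beta\le1$ fixed. Each member of a chain contributes $1/\sqrt2$ to $\Lambda$, and the other two terms of (5) are bounded. Moreover, $\frac12k^{\beta-1}\le\kappa_k\le2k^{\beta-1}$, and $\kappa_k>1$ if $\beta=1$. Counting the members of a longest chain gives, as $K\to\infty$,

$$1+s^*\asymp\begin{cases}\log^2K,&\beta=0,\\(\log\log K)^2,&0<\beta<1,\\1,&\beta=1,\end{cases}$$

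where the constants in the middle case depend on $\beta$.

**(4) One order.** Take $\rho=1$ and $K=ts$ with $t\ge2$ in Theorem 1.4. Suppose that an admissible $f$ violates (9), and scale it so that $\int_0^sf=s$. With $u=f(K)$,

$$\int_K^\infty f^2\le s\bigl(u-(t-1)u^2\bigr),\qquad\int_0^Kf^2\ge s\bigl(1+(t-1)u^2\bigr).$$

Therefore

$$\lambda_K\le\max_{u\ge0}\frac{u-(t-1)u^2}{1+u}=\bigl(\sqrt t-\sqrt{t-1}\bigr)^2 .$$

For $\lambda_K=(1-\delta_K)/(1+\delta_K)$, this inequality fails precisely when $\delta_K<\sqrt{(t-1)/t}$. This is the condition of Theorem 1.2.

**(5) An explicit criterion for convex lower bounds.** In the setting of Theorem 1.4, let $K\ge2s$, $\lambda_0=1$ and $\lambda_K=0$. Suppose that $g_k=\sqrt{\lambda_{k-1}-\lambda_k}$ is nonincreasing. Then every matrix obeying the profile recovers $s$-sparse vectors if

$$\sum_{k=s+2}^K\sqrt{\lambda_{k-1}-\lambda_k}\ >\ \sqrt{s(1-\lambda_s)}, \tag{26}$$

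and some such matrix fails to do so if

$$\sum_{k=s+1}^K\sqrt{\lambda_{k-1}-\lambda_k}\ \le\ \sqrt{s(1-\lambda_s)}. \tag{27}$$

For the first claim, take an admissible $f$ with $\int f^2=1$ and define $h$ as in (24). Put $g_l=0$ for $l>K$. All tail sums of $h_l^2-g_l^2$ are nonnegative. The weights $1/(h_l+g_l)$ are nondecreasing on the indices where they are defined. Summation by parts over these indices gives

$$\sum_{l\ge s+2}(h_l-g_l)=\sum_{l\ge s+2}\frac{h_l^2-g_l^2}{h_l+g_l}\ge0 .$$

By (24), $\int_s^\infty f$ is at least the left side of (26). Also $\int_0^sf\le\sqrt{s(1-\lambda_s)}$ by the Cauchy–Schwarz inequality. So (26) implies (9) with $\rho=1$.

For the second claim, let $h_l=\sqrt{(1-\lambda_s)/s}$ for $l\le s$, and $h_l=g_l$ for $s<l\le K$. Since $h_1^2$ is the mean of $g_1^2,\dots,g_s^2$, this is a nonincreasing unit vector with $\sum_{l>k}h_l^2\ge\lambda_k$. The matrix (25) obeys the profile, and under (27) it violates (2).

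For example, if $\lambda_k=a/(a+k)-a/(a+K)$ for $1\le k\le K$, with $a\ge1$, then (26) and (27) give

$$s^*=(1+o(1))\,a\log^2(K/a)\qquad(K/a\to\infty).$$

For a concave sequence of symmetric bounds with $\delta_1<1=\delta_K$ and $K\ge2s$, taking $U=2$ in (26) gives the sufficient condition

$$\sum_{k=s+2}^K\sqrt{\delta_k-\delta_{k-1}}\ >\ \sqrt{s(1+\delta_s)}.$$

**(6) Limitations.** The constants in Theorem 1.3 are far apart and have not been optimized. Theorem 1.4 uses only the upper bound of highest order, so for a symmetric profile it is a sufficient condition that need not be necessary. We do not determine the exact value of $s^*$ for general upper bounds. Finally, our examples have one-dimensional kernels, like those in [3, 7]. They show what the profile alone implies, with no further assumption on the number of rows.

## References

[1] Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* **37**, 1705–1732.

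[2] Blanchard, J. D., Cartis, C. and Tanner, J. (2011). Compressed sensing: How sharp is the restricted isometry property? *SIAM Review* **53**, 105–125.

[3] Cai, T. T. and Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory* **60**, 122–132.

[4] Candès, E. (2008). The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique* **346**, 589–592.

[5] Candès, E., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics* **59**, 1207–1223.

[6] Cohen, A., Dahmen, W. and DeVore, R. (2009). Compressed sensing and best $k$-term approximation. *Journal of the American Mathematical Society* **22**, 211–231.

[7] Davies, M. E. and Gribonval, R. (2009). Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Transactions on Information Theory* **55**, 2203–2214.

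[8] Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing.* Birkhäuser.

[9] Inoue, H. (2011). Implications in compressed sensing and the restricted isometry property. *MI Preprint Series* **2011-5**, Kyushu University.

[10] Kashin, B. S. and Temlyakov, V. N. (2007). A remark on compressed sensing. *Mathematical Notes* **82**, 748–755.

[11] Koiran, P. and Zouzias, A. (2014). Hidden cliques and the certification of the restricted isometry property. *IEEE Transactions on Information Theory* **60**, 4999–5006.

[12] Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society* **19**, 881–904.

[13] Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* **166**, 1175–1194.

[14] Zhang, R. and Li, S. (2018). A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$. *IEEE Transactions on Information Theory* **64**, 1699–1705.

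[15] Zhou, S., Kong, L. and Xiu, N. (2013). New bounds for RIC in compressed sensing. *Journal of the Operations Research Society of China* **1**, 227–237.
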